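# Exact Error Rates for Two-Sample Testing with Random Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean embedding and smooth characteristic function tests of Chwialkowski, Ramdas, Sejdinovic and Gretton compare two distributions at $J$ random locations. Analyticity makes them consistent for almost every draw of the locations. We ask how fast their Type II error tends to zero when the draw is counted as part of the experiment.

For the mean embedding test with a Gaussian kernel and standard Gaussian locations, the error against any fixed alternative is at most $\exp(-(1+o(1))J\sqrt{\log n})$, in every dimension $d$. The constant $1$ is optimal: a comeagre set of alternatives attains it along a subsequence. For the smooth characteristic function test the optimal constant is $2$. Bounded data improve the power of $\log n$ only from $1/2$ to $2/3$.

Less smooth kernels do better. The best polynomial exponent that a $C^s$ kernel can guarantee against all alternatives is exactly $\frac J2\min(1,d/s)$. The sample size needed for detection can have finite mean against all alternatives if and only if $J>2\max(1,s/d)$.

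## 1 Introduction

A two-sample test decides, from $n$ observations of each, whether two distributions $P$ and $Q$ on $\mathbf R^d$ are equal. Once its level is fixed, a basic measure of its quality is how fast the probability of missing a given difference tends to zero. For tests based on the Maximum Mean Discrepancy (MMD) [8], this Type II error is exponentially small in $n$ [19].

Chwialkowski et al. [6] introduced linear-time tests that evaluate analytic representations of $P$ and $Q$ at $J$ random locations. A nonzero analytic function vanishes only on a null set, so the resulting distance is almost surely positive when $P\ne Q$. They call such a distance a *random metric*, and they deduce that the tests are almost surely consistent, even for $J=1$. However, a positive distance may be too small to be seen with $n$ observations. The user of the test has to draw the locations, and an unlucky draw is one of the ways to make an error. What is the error probability when this is taken into account, and is an analytic kernel a good way to make it small?

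Later work addresses neighbouring questions. Jitkrittum et al. [10] bound the power for given locations, in terms of a signal-to-noise ratio which they then optimize. Bahadur slopes for given locations are computed in [11] for a related goodness-of-fit test. Scetbon and Varoquaux [18] extend the almost sure guarantee to $\ell_1$ statistics. Choi and Kim [5] show that a fixed number of unsmoothed Fourier features gives an inconsistent test, and minimax separation rates with a growing number of features are obtained in [5, 16]. We know of no earlier rate for the unconditional error of the tests in [6].

In Section 2 we estimate the probability that a random metric is small. Local estimates of this kind go back to Cartan's lemma [13, 17]. We need their sharp dependence on the distance from the origin, which is governed by the largest possible order of a zero. The principle that a zero of order $m$ occupies a disc of radius $\sqrt m$ is familiar from multiple interpolation in the Fock space [3, 4]. We also construct kernels of finite smoothness with much better behaviour, using local nondeterminism and the moment method from the theory of local times [2, 7].

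In Section 3 we turn these estimates into matching upper and lower bounds for the tests, including their Hotelling normalization. We find the exact worst-case rate for the Gaussian tests, the number of locations that restores a polynomial rate, and the optimal exponent for each degree of smoothness. All proofs are in the Appendix.

## 2 Small values of random metrics

Given a bounded feature function $\Psi(x,t)$, the *witness* of a pair $P,Q$ is
$$
f(t)=\int\Psi(x,t)\,d(P-Q)(x).
$$
The witness of a finite signed measure, or of an integrable function, is defined in the same way. The locations $T=(T_1,\dots,T_J)$ are independent with law $N(0,\sigma^2I_d)$. The experiments in [6] use $\sigma=1$. The squared random metric is $J^{-1}\sum_j|f(T_j)|^2$, and its small values are controlled by
$$
F(\epsilon)=\mathbb P\big(|f(T_1)|\le\epsilon\big).
$$
The coincidence axiom of a random metric says that $F(0)=0$ when $P\neq Q$. We need to know how fast $F(\epsilon)$ tends to zero.

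**Gaussian features.** We measure the data in units of the bandwidth. The mean embedding (ME) and the smooth characteristic function (SCF) with a Gaussian window [6, Proposition 3] then correspond to
$$
\begin{aligned}
&\text{ME:}&&\Psi(x,t)=e^{-\|x-t\|^2},&&\kappa=1,\\
&\text{SCF:}&&\Psi(x,t)=e^{it^\top x-\|x\|^2},&&\kappa=1/4.
\end{aligned}
$$
In both cases $f$ is entire, it is not identically zero when $P\ne Q$, and the constant $\kappa$ records its growth:
$$
|f(a+ib)|\le 2e^{\kappa\|b\|^2},\qquad a,b\in\mathbf R^d. \tag{1}
$$

**Proposition 1.** *For either Gaussian feature and any $P\ne Q$,*
$$
\liminf_{L\to\infty}\frac{-\log F(e^{-L})}{\sqrt{2L}}\ \ge\ \frac1{\sigma\sqrt\kappa}.
$$
*If $P$ and $Q$ have compact support, then $F(e^{-L})\le\exp(-cL^{2/3})$ for some $c>0$ and all large $L$.*

The constant can be explained as follows. A zero of order $m$ along a hyperplane at distance $R$ creates a slab, of width about $e^{-L/m}$, on which $|f|\le e^{-L}$. The growth bound (1) limits $m$ to about $\kappa R^2$. The slab then has probability about $\exp(-R^2/(2\sigma^2)-L/(\kappa R^2))$, and the best choice of $R$ gives the stated rate.

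Zeros of nearly this order can be produced by an arbitrarily small change in the distributions. We say that $f$ *vanishes to order $m$ at $R$* if $\partial_{t_1}^jf=0$ on the hyperplane $\{t_1=R\}$ for all $j<m$.

**Proposition 2.** *Consider either Gaussian feature. Let $u\in C_c^\infty(\mathbf R^d)$ be real with $\int u=0$, and let $0<\eta<1$. For all large $R$ there is a real $u_R\in L^1$ with $\int u_R=0$ whose witness vanishes to order $\lfloor(1-\eta)\kappa R^2\rfloor$ at $R$. Moreover, $\|u_R-u\|_1\to0$ as $R\to\infty$.*

**Kernels of finite smoothness.** We next take $\Psi=k$ for a general kernel $k$.

**Definition 1.** A kernel on $\mathbf R^d$ is *admissible* if it is bounded, continuous and strictly positive definite, and every $k(\cdot,t)$ vanishes at infinity. It is *of class $C^s$*, for $s>0$, if every $k(x,\cdot)$ has derivatives of order $\lceil s\rceil-1$ that are locally Hölder with exponent $s+1-\lceil s\rceil$.

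**Proposition 3.** *Let $s>0$ and $\lambda=\min(1,d/s)$. There are a constant $C$ and an integrable admissible kernel of class $C^s$ such that every pair $P\ne Q$ satisfies*
$$
F(\epsilon)\le\epsilon^\lambda\log^C(1/\epsilon)\quad\text{for all sufficiently small }\epsilon.
$$
*The kernel can be chosen arbitrarily close to $e^{-\|x-t\|^2}$ in the uniform norm.*

One kernel serves all pairs. Only the range of $\epsilon$ depends on $P$ and $Q$.

## 3 Type II error of the tests

Let $X_i\sim P$ and $Y_i\sim Q$, for $i\le n$, be independent of each other and of $T$. Put
$$
Z_i=\big(\Psi(X_i,T_j)-\Psi(Y_i,T_j)\big)_{j\le J}\in\mathbf R^M.
$$
Here $M=J$, except that for SCF we list real and imaginary parts separately and $M=2J$. The statistic of [6] is
$$
S_n=nW_n^\top\Sigma_n^{-1}W_n,\qquad W_n=\frac1n\sum_iZ_i,\qquad\Sigma_n=\frac1n\sum_iZ_iZ_i^\top.
$$
We use the pseudo-inverse if $\Sigma_n$ is singular. The test rejects when $S_n$ exceeds $r_\alpha$, the $1-\alpha$ quantile of $\chi^2_M$. We fix $0<\alpha<1/2$.

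**Definition 2.** The *conditional error* is $\beta_n(T)=\mathbb P(S_n\le r_\alpha\mid T)$, and the *Type II error* is $\beta_n=\mathbb E\beta_n(T)$. For fixed $J$, the *detection size* $N=N(T)$ is the least $n$ such that $\beta_{n'}(T)\le1/2$ for all $n'\ge n$.

Almost sure consistency implies that $\beta_n\to0$ and that $N$ is almost surely finite.

**The Gaussian tests.** In two or more dimensions, the ME test never has an exponentially small error for continuous data.

**Proposition 4.** *Let $d\ge2$, let $P$ have a density, let $Q\ne P$, and fix $J$. Then the ME test has $\beta_n\ge cn^{-J/2}$ for some $c>0$ and all large $n$.*

The rate that can be guaranteed is far slower than this.

**Theorem 1.** *Consider the ME or the SCF test with $J=J_n$ locations, where $J_n\le(\log n)^{3/4}$ for large $n$. For every $P\ne Q$,*
$$
\liminf_{n\to\infty}\frac{-\log\beta_n}{J_n\sqrt{\log n}}\ \ge\ \frac1{\sigma\sqrt\kappa}. \tag{2}
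$$
*Suppose in addition that $d\ge2$ or that $J_n=o(\sqrt{\log n})$. Then equality holds in (2) for a comeagre set of pairs of probability densities, in the $L^1$ topology.*

The theorem covers every fixed $J$ in every dimension. It also gives the exact cost of a polynomial rate. If $d\ge2$ and $\sigma=1$, then $J_n\sim a\sqrt{\log n}$ locations give the ME test an error of at most $n^{-a+o(1)}$ against every alternative, and the exponent $a$ cannot be increased.

Countable intersections of comeagre sets are comeagre. The same alternatives therefore attain (2) for both tests, all fixed $J$, and all bandwidths in any given countable grid.

Equality in (2) concerns a subsequence of sample sizes. The next result gives a subpolynomial rate at all large sample sizes, and it does so with bounded data.

**Theorem 2.** *Consider the ME or the SCF test with fixed $J$. If $P\ne Q$ have compact support, then $\beta_n\le\exp(-c(\log n)^{2/3})$ for some $c>0$ and all large $n$.*

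*Conversely, let $Q$ be uniform on $[-1,1]^d$. There is a $P\neq Q$ on the same cube, whose density differs from that of $Q$ by a $C_c^\infty$ function, such that for both tests and all $J$ and $\sigma$,*
$$
\beta_n\ge\exp\big(-C(\log n)^{2/3}(\log\log n)^{4/3}\big)
$$
*for some $C$ and all large $n$.*

**The optimal exponent.** With a constant number of locations, a polynomial guarantee requires a different kernel.

**Theorem 3.** *Let $s>0$ and $\lambda=\min(1,d/s)$, and consider the test with $\Psi=k$ and fixed $J$.*

1. *For every admissible kernel of class $C^s$, there are $P\ne Q$ and $c>0$ such that $\beta_n\ge cn^{-J\lambda/2}$ for all large $n$. If the kernel is translation invariant, the same holds with any positive number in place of $\lambda$. Both statements remain true for any absolutely continuous law of the locations.*
2. *For the kernel of Proposition 3, every $P\ne Q$ satisfies $\beta_n\le n^{-J\lambda/2}(\log n)^{O(1)}$.*

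Thus smoothness up to order $d$ costs nothing in the exponent, and any further smoothness lowers it. Analytic kernels guarantee no positive exponent. Neither do translation invariant kernels, however rough they are.

For fixed $J$, the proofs give all the bounds above with $\mathbb P(N>n)$ in place of $\beta_n$. This has the following consequence.

**Corollary 1.** *For the pair in Theorem 2, both Gaussian tests have $\mathbb EN^a=\infty$ for every $a>0$ and every $J$. An admissible $C^s$ kernel with $\mathbb EN<\infty$ for all $P\ne Q$ exists if and only if*
$$
J>2\max(1,s/d).
$$
*In particular, three locations can suffice in any dimension, and two never do.*

**Other tests.** The linear-time MMD statistic [8] averages independent bounded variables with positive mean, so its Type II error is exponentially small. Under the hypotheses of Proposition 4, it therefore eventually has a smaller error than the ME test. This does not contradict the experiments in [6], since our statements are asymptotic and a comeagre set need not contain the alternatives met in practice.

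If the features are sample paths of a Gaussian process, the witness value is normal with variance $\mathrm{MMD}^2$ (see, e.g., [12]). The bound $F(\epsilon)=O(\epsilon)$ is then immediate, but each feature has an infinite-dimensional random parameter. Proposition 3 obtains the same exponent from a fixed kernel and a point of $\mathbf R^d$. It is an existence result, and we make no claim about the practical value of that kernel. We do not treat locations optimized on the data, as in [10].

## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line.

### Proof of Proposition 1

We begin with a Cartan-type estimate in which the exponent is kept explicit.

**Lemma 1.** *Let $0<\eta<\theta<1$ and $K>0$. Let $H$ be holomorphic on the unit disc, with $|H|\le1$ and $\max_{|\zeta|\le\theta}|H|\ge e^{-K}$. Put*
$$
\bar m=\frac{\theta+\eta}{\theta-\eta}\cdot\frac K{\log(1/\theta)}.
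$$
*Then $\{\zeta\in[-\eta/2,\eta/2]:|H(\zeta)|\le e^{-L}\}$ has length at most $C(1+\bar m)e^{-L/\bar m}$, where $C=C(\theta,\eta)$.*

*Proof.* Choose $\zeta_0$ with $|\zeta_0|=\theta$ and $|H(\zeta_0)|\ge e^{-K}$. Let $\zeta_1,\dots,\zeta_m$ be the zeros of $H$ in $|\zeta|\le\eta$, counted with multiplicity. Write $H=BH_1$, where $B$ is their Blaschke product. Both factors are bounded by one, so both have modulus at least $e^{-K}$ at $\zeta_0$.

The function $\log|(1-\bar\zeta_0\zeta)/(\zeta-\zeta_0)|$ is positive and harmonic on $|\zeta|<\theta$, and equals $\log(1/\theta)$ at the origin. By Harnack's inequality it is at least $\frac{\theta-\eta}{\theta+\eta}\log(1/\theta)$ at each $\zeta_j$. These values sum to $-\log|B(\zeta_0)|\le K$. Hence $m\le\bar m$.

The function $-\log|H_1|$ is nonnegative and harmonic on $|\zeta|<\eta$. Let $v$ be its minimum on $|\zeta|\le\eta/2$. Its maximum there is at most $9v$, again by Harnack's inequality. The three circles theorem gives $v\log(1/\theta)/\log(2/\eta)\le K$. Since $|B(\zeta)|\ge2^{-m}\prod_j|\zeta-\zeta_j|$, we obtain
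$$
|H(\zeta)|\ge e^{-C_1\bar m}\prod_{j=1}^m|\zeta-\zeta_j|,\qquad|\zeta|\le\eta/2,
$$
with $C_1=C_1(\theta,\eta)$.

The lemma is trivial if $L\le C_1\bar m$. Otherwise $|H(\zeta)|\le e^{-L}$ forces $m\ge1$ and $\min_j|\zeta-\zeta_j|\le e^{C_1-L/\bar m}$. The set is thus covered by at most $\bar m$ intervals of this radius. ∎

*Proof of Proposition 1.* Fix $t_0\in\mathbf R^d$ with $f(t_0)\ne0$. For a unit vector $v$ and an integer $R\ge0$, put $\rho=R/\theta+2/\eta$ and
$$
H(\zeta)=\tfrac12f\big(t_0+(R+\rho\zeta)v\big)\,e^{\kappa\rho^2(\zeta^2-1)/2}.
$$
By (1), $|H(\zeta)|\le e^{\kappa\rho^2(|\zeta|^2-1)/2}\le1$ on the unit disc. Evaluating at $\zeta=-R/\rho$ shows that Lemma 1 applies with
$$
K=\log\frac2{|f(t_0)|}+\frac\kappa2(\rho^2-R^2),\qquad
\bar m=\frac{\theta+\eta}{\theta-\eta}\cdot\frac{\theta^{-2}-1}{2\log(1/\theta)}\,\kappa R^2+O(1+R).
$$
Given $0<\epsilon<1/2$, choose $\theta$ near $1$ and $\eta$ near $0$ so that $\bar m\le(1+\epsilon)\kappa(R^2+C_2)$ for all $R$ and some $C_2$.

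For real $\zeta$ we have $|H(\zeta)|\le|f(t_0+(R+\rho\zeta)v)|$, and $1/\rho\le\eta/2$. So, uniformly in $v$, the set of $r\in[R,R+1]$ with $|f(t_0+rv)|\le e^{-L}$ has length at most $C(1+R)^3e^{-L/\bar m}$. Integration in polar coordinates about $t_0$ gives
$$
F(e^{-L})\le C\sum_{R\ge0}(1+R)^{d+2}\exp\Big(-\frac{(1-\epsilon)R^2}{2\sigma^2}-\frac L{(1+\epsilon)\kappa(R^2+C_2)}\Big).
$$
We reserve a factor $e^{-\epsilon R^2/(2\sigma^2)}$ to make the sum converge. For the rest we use
$$
\frac{(1-2\epsilon)(R^2+C_2)}{2\sigma^2}+\frac L{(1+\epsilon)\kappa(R^2+C_2)}\ \ge\ \sqrt{\frac{1-2\epsilon}{1+\epsilon}}\cdot\frac{\sqrt{2L}}{\sigma\sqrt\kappa}.
$$
Since $\epsilon$ is arbitrary, the first claim follows.

Now suppose the supports are compact. Let $h(t)=e^{t^\top t}f(t)$ for ME and $h=f$ for SCF. Then $|h(t_0+zv)|\le C_3e^{C_3|z|}$ for $z\in\mathbf C$, with $C_3\ge1$. Apply Lemma 1 with $\theta=1/2$, $\eta=1/4$ and $K=O(L^{1/3})$ to
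$$
H(\zeta)=C_3^{-1}e^{-8C_3L^{1/3}}\,h(t_0+8L^{1/3}\zeta v).
$$
For large $L$ and $0\le r\le L^{1/3}$, the inequality $|f(t_0+rv)|\le e^{-L}$ implies $|H|\le e^{-L/2}$ at the corresponding point. These $r$ therefore form a set of length at most $e^{-cL^{2/3}}$. Also $\mathbb P(\|T_1-t_0\|>L^{1/3})\le e^{-cL^{2/3}}$. Polar integration gives the second claim. ∎

### Proof of Proposition 2

Let $m=\lfloor(1-\eta)\kappa R^2\rfloor$. Let $V_m\subset L^2(\mathbf R)$ consist of the complex polynomials of degree less than $m$, multiplied by $e^{-x^2}$. The orthonormal Hermite functions spanning these spaces satisfy
$$
2xh_j=\sqrt j\,h_{j-1}+\sqrt{j+1}\,h_{j+1},\qquad h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}.
$$
Hence, for $v\in V_m$ and $l\geq 1$,
$$
\|x^lv\|_2\le(m+l)^{l/2}\|v\|_2,\qquad\|v^{(l)}\|_2\le2^l(m+l)^{l/2}\|v\|_2. \tag{3}
$$
In particular $\|v\|_1\le C(\|v\|_2+\|xv\|_2)\le CR\|v\|_2$.

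Take $l=\lfloor\eta\kappa R^2/2\rfloor$ and $r=(1-\eta/8)R$, so that $(m+l)/(\kappa r^2)\le(1-\eta/2)/(1-\eta/4)<1$. For large $R$, (3) gives
$$
\text{ME: }\ \|v\|_{L^2(|x|>r)}\le e^{-cR^2}\|v\|_2,\qquad
\text{SCF: }\ \|\hat v\|_{L^2(|\xi|>r)}\le e^{-cR^2}\|\hat v\|_2. \tag{4}
$$

Let $E=\{v(\cdot-R):v\in V_m\}$ for ME. For SCF let $E=E_++E_-$, where $E_\pm=e^{\pm iRx}V_m$. In both cases $E$ is closed under conjugation, so the orthogonal projection $\Pi$ onto $E$ preserves real functions. We claim that $\|\Pi g\|_1\to0$ as $R\to\infty$, uniformly over smooth $g$ with support in a fixed interval and with $\|g\|_2+\|g''\|_2$ bounded.

For ME, (4) gives $\|\Pi g\|_2\le e^{-cR^2}\|g\|_2$, and the claim follows.

For SCF, the Fourier transforms of $v_\pm\in E_\pm$ are concentrated, in the sense of (4), on the intervals $|\xi\mp R|\le r$. These intervals are disjoint and avoid $|\xi|<\eta R/8$. Therefore
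$$
|\langle v_+,v_-\rangle|\le2e^{-cR^2}\|v_+\|_2\|v_-\|_2,\qquad|\langle g,v_\pm\rangle|\le CR^{-2}\|v_\pm\|_2.
$$
Write $\Pi g=v_++v_-$. The first bound gives $\|v_+\|_2+\|v_-\|_2\le2\|\Pi g\|_2$. The second then gives $\|\Pi g\|_2^2=\langle g,\Pi g\rangle\le CR^{-2}\|\Pi g\|_2$. Hence $\|\Pi g\|_1\le C/R$, which proves the claim.

On $\mathbf R^d$, let $\Pi$ act in the variable $x_1$. The claim shows that $\|\Pi g\|_1\to0$ for every $g\in C_c^\infty(\mathbf R^d)$. Fix a real $g_0\in C_c^\infty$ with integral one, and set
$$
u_R=(I-\Pi)(u-c_Rg_0),\qquad c_R=\frac{\int(I-\Pi)u}{\int(I-\Pi)g_0}.
$$
Then $c_R\to0$, $\int u_R=0$ and $\|u_R-u\|_1\to0$. For $j<m$ and $t_1=R$, the function $x_1\mapsto\partial_{t_1}^j\Psi(x,t)$ belongs to $E$. It therefore integrates to zero against $u_R$. ∎

### Proof of Proposition 3

Choose $\psi\ge0$ in $C_c^\infty((-1,1)^d)$ with $\sum_{y\in\mathbf Z^d}\psi(\cdot-y)=1$. Put $\psi_{\ell y}(t)=\psi(2^\ell t-y)$ and $a_\ell=(1+\ell)^{-2}2^{-\ell s}$. Define
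$$
G=\sum_{\ell\ge0}a_\ell\sum_{y\in\mathbf Z^d}\xi_{\ell y}\psi_{\ell y},
$$
where the $\xi_{\ell y}$ are independent and uniform on $[-1,1]$. Then $|G|\le2$. Level $\ell$ has $C^s$ norm $O((1+\ell)^{-2})$, so the $C^s$ norm of $G$ is bounded by a deterministic constant.

We first show that $G$ is unlikely to stay close to any given function.

**Lemma 2.** *Let $h$ be a deterministic measurable function, let $0<u<1/2$, and put $V=\mathbb P(|G(T_1)-h(T_1)|\le u\mid G)$. Then for all $x>0$,*
$$
\mathbb P(V>x\Lambda)\le2e^{-x/2},\qquad\Lambda=Cu^\lambda\log^3(1/u),
$$
*where $C$ does not depend on $h$ or $u$.*

*Proof.* For independent locations $T_1,\dots,T_r$,
$$
\mathbb EV^r=\mathbb P\big(|G(T_j)-h(T_j)|\le u\text{ for all }j\le r\big).
$$
Let $\ell\ge0$ be the least integer with $2^{1-\ell}\le\min_{j<r}\|T_r-T_j\|_\infty$, taking $\ell=0$ if $r=1$. Given $T_1,\dots,T_{r-1}$, each value $\ell$ has probability at most $Cr2^{-\ell d}$.

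Some $y$ satisfies $\psi_{\ell y}(T_r)\ge2^{-d}$, and this bump vanishes at the other locations. Condition on the locations and on all coefficients except $\xi_{\ell y}$. The first $r-1$ events are then determined, and the last has probability at most $\min(1,2^du/a_\ell)$. Thus
$$
\mathbb EV^r\le\mathbb EV^{r-1}\cdot Cr\sum_{\ell\ge0}2^{-\ell d}\min\big(1,u(1+\ell)^22^{\ell s}\big).
$$
Split the sum at $\ell_0=\lceil s^{-1}\log_2(1/u)\rceil$. The terms above $\ell_0$ contribute $O(u^{d/s})$. The others contribute $O((1+\ell_0)^3\max(u,u^{d/s}))$. Hence $\mathbb EV^r\le r!\,\Lambda^r$ and $\mathbb Ee^{V/(2\Lambda)}\le2$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 3.* Let $G_1,G_2,\dots$ be independent copies of $G$, let $\omega(t)=(1+\|t\|^2)^{-d}$, and let $\tau>0$. Define
$$
k(x,t)=e^{-\|x-t\|^2}+\tau\,\omega(x)\omega(t)\sum_{i\ge1}2^{-i}G_i(x)G_i(t).
$$
Every realization is integrable, admissible, of class $C^s$, and within $4\tau$ of the Gaussian kernel. We show that almost every realization has the required property. The witness of $P,Q$ is
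$$
f=f_0+\tau\omega\sum_i2^{-i}c_iG_i,\qquad c_i=\int\omega G_i\,d(P-Q)\in[-4,4],
$$
where $f_0$ is the Gaussian ME witness.

*Some coefficient is nonzero.* Almost surely the coefficient arrays of the $G_i$ are dense in $[-1,1]^{\mathbf N\times\mathbf Z^d}$, in the product topology. For any $P,Q$, the map $\xi\mapsto\int\omega G\,d(P-Q)$ is continuous on this space. So if all the $c_i$ vanish, then $\int\omega\psi_{\ell y}\,d(P-Q)=0$ for all $\ell$ and $y$. Every $\phi\in C_c(\mathbf R^d)$ is the uniform limit of $\sum_y\phi(2^{-\ell}y)\psi_{\ell y}$, and it follows that $P=Q$.

*A finite net.* Let $L$ be a large integer. By (1) and Cauchy's estimates on the polydisc of radius $2L$, the Taylor coefficients $b_\gamma$ of $f_0$ satisfy
$$
|b_\gamma|L^{|\gamma|}\le2e^{4dL^2}2^{-|\gamma|}.
$$
Truncating at degree $CL^2$ and rounding the coefficients approximates $f_0$ within $2^{-L}$ on $\|t\|\le L$. Also round $c_1,\dots,c_L$ to multiples of $2^{-L}$ and discard the remaining $c_i$.

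This gives a deterministic family of at most $\exp(CL^{2d+2})$ tuples $(\tilde f_0,\tilde c_1,\dots,\tilde c_L)$. For every realization and every pair $P,Q$, the rounded tuple belongs to this family, and
$$
\tilde f=\tilde f_0+\tau\omega\sum_{i\le L}2^{-i}\tilde c_iG_i
$$
is within $C_1 2^{-L}$ of $f$ on $\|t\|\le L$.

*A union bound.* Call a tuple *active* if $2^{-i}|\tilde c_i|\ge1/L$ for some $i$. Fix an active tuple and such an $i$, and condition on the $G_l$ with $l\ne i$. On $\|t\|\le L$, the inequality $|\tilde f(t)|\le(C_1+1)2^{-L}$ implies
$$
|G_i(t)-h(t)|\le CL^{2d+1}2^{-L}
$$
for a function $h$ that does not depend on $G_i$.

Apply Lemma 2 with $x=L^{2d+3}$, sum over the active tuples, and use the Borel–Cantelli lemma. Almost surely, for all large $L$, every active tuple satisfies
$$
\mathbb P\big(\|T_1\|\le L,\ |\tilde f(T_1)|\le(C_1+1)2^{-L}\ \big|\ G_1,G_2,\dots\big)\le L^C2^{-\lambda L}.
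$$

Fix a realization with both almost sure properties. If $P\ne Q$, some $c_i$ is nonzero, so the rounded tuple is active for all large $L$. Hence $F(2^{-L})\le L^C2^{-\lambda L}+Ce^{-cL^2}$ for all large $L$. Monotonicity of $F$ gives the proposition. ∎

### Proof of Theorem 1

We first relate the conditional error to the witness. Given $T$, let $w$ and $\Sigma$ be the mean and the covariance of $Z_1$. Then $\|w\|^2=\sum_j|f(T_j)|^2$, and $\Sigma$ dominates the covariance of the feature vector under $P$.

Since $W_n$ lies in the range of $\Sigma_n$,
$$
S_n=\sup_v\frac{n(v^\top W_n)^2}{v^\top\Sigma_nv},
$$
with the convention $0/0=0$. In particular $S_n$ is invariant under invertible linear maps of the $Z_i$, and we may assume $|\Psi|\le1$. Put $\epsilon_n=n^{-1/2}\log^2n$ and $a_\alpha=(1-2\alpha)/4$.

**Lemma 3.** *Let $|\Psi|\le1$, $J\le\log n$ and $n\ge n_0(\alpha)$.*

1. *If $\max_j|f(T_j)|>\epsilon_n$, then $\beta_n(T)\le2\exp(-\log^4n/128)$.*
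2. *If $\Sigma\succeq n^{-1/4}I$ and $nw^\top\Sigma^{-1}w\le a_\alpha^2$, then $\beta_n(T)>1/2$.*

*Proof.* In the first case, some coordinate of $w$ exceeds $\epsilon_n/2$ in modulus. The coordinates of $Z_i$ lie in $[-2,2]$. By Hoeffding's inequality [15], that coordinate of $W_n$ exceeds $\epsilon_n/4$ in modulus, except with the stated probability. Then $S_n\ge\log^4n/64>M/\alpha\ge r_\alpha$.

In the second case, replace $Z_i$ by $\Sigma^{-1/2}Z_i$. Now $\Sigma=I$, $\|Z_i\|^2\le4Mn^{1/4}$ and $\sqrt n\|w\|\le a_\alpha$. Let $U=\sqrt n(W_n-w)$. Bentkus's theorem [1] states that the law of $U$ differs from $N(0,I_M)$ on convex sets by at most
$$
CM^{1/4}n^{-1/2}\,\mathbb E\|Z_1-w\|^3,
$$
with $C$ absolute. Here this bound is $O(M^{7/4}n^{-3/8})$.

Also $\mathbb E\Sigma_n=I+ww^\top$ and $\mathbb E\|\Sigma_n-\mathbb E\Sigma_n\|_F^2\le16M^2n^{-1/2}$. Since $\mathbb E\|U\|^2=M\le2\log n$, it follows that $\sqrt{S_n}\le\|U\|+a_\alpha+o_P(1)$, uniformly. The density of the $\chi_M$ distribution is at most one for every $M$. Therefore $\beta_n(T)\ge1-\alpha-a_\alpha-o(1)>1/2$. ∎

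Write $\pi_n=\mathbb P(\beta_n(T)>1/2)$. The definitions and the first part of Lemma 3 give, for large $n$,
$$
\tfrac12\pi_n\le\beta_n\le F(\epsilon_n)^J+2e^{-\log^4n/128},\qquad
\pi_n\le\mathbb P(N>n)\le F(\epsilon_n)^J. \tag{5}
$$
The second chain is for fixed $J$ and uses that $\epsilon_n$ is eventually decreasing. All our lower bounds will be proved for $\pi_n$.

The normalization by $\Sigma_n^{-1}$ could in principle amplify a small witness. The next lemma limits this effect.

**Lemma 4.** *Let $z_1,\dots,z_M\in\mathbf C^d$ have norms at most $\rho$, where $\rho\ge1$. Suppose their last coordinates $\zeta_j$ are at mutual distances at least $\Delta\in(0,1]$. If*
$$
g(x)=e^{-\|x\|^2}\sum_{j=1}^Mc_je^{z_j^\top x}-c_0,
$$
*then, with $C=C(d)$,*
$$
\max_{j\ge1}|c_j|\le(CM\rho/\Delta)^{CM}e^{C\rho}\,\|g\|_{L^2([-1,1]^d)}.
$$

*Proof.* Write $\partial=\partial/\partial x_d$. We have $e^{\|x\|^2}\partial g=\sum_lc_l(\zeta_l-2x_d)e^{z_l^\top x}$, and so
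$$
(\partial-\zeta_j)\prod_{l\ne j}(\partial-\zeta_l)^2\,\big[e^{\|x\|^2}\partial g\big]=-2c_j\prod_{l\ne j}(\zeta_j-\zeta_l)^2\,e^{z_j^\top x}.
$$
Multiply by $b(x)e^{-z_j^\top x}$, where $b(x)=(1-x_d^2)^{2M}$, and integrate over the cube. The right side then has modulus at least $c|c_j|\Delta^{2M}/M$.

On the left, integrate by parts $2M$ times. There are no boundary terms, and $|\partial^lb|\le4^M(4M)^l$ on the cube. By the Cauchy–Schwarz inequality, the left side is at most $(CM\rho)^{CM}e^{C\rho}\|g\|_{L^2([-1,1]^d)}$. ∎

We can now show that a zero of high order defeats the test with the probability suggested in Section 2.

**Lemma 5.** *Fix $\eta,c_0>0$ and one of the Gaussian features. Let $P,Q,R,m$ and $J$ depend on $n$, and assume the following.*

- *$P$ dominates $c_0$ times Lebesgue measure on $[-1,1]^d$.*
- *The witness vanishes to order $m\ge1$ at $R$, where $1\le R=o(\sqrt{\log n})$.*
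- *$J\le(\log n)^{3/4}$, and $J=o(m)$ if $d=1$.*

*Then, for large $n$,*
$$
-\log\pi_n\le J\Big(\frac{(R+1)^2}{2\sigma^2}+\frac{(1/2+\eta)\log n}m+\log J+C\Big).
$$

*Proof.* Put $\delta=n^{-(1/2+\eta)/m}$. By (1) and the Schwarz lemma in the variable $t_1$,
$$
|f(t)|\le2e\,\delta^m=2e\,n^{-1/2-\eta}\qquad\text{for real }t\text{ with }|t_1-R|\le\delta.
$$
Let $I_j=[(2j-1)/(2J),\,j/J]$. Consider the event that, for every $j$, the location $T_j$ lies in
$$
R+\delta I_j\quad\text{if }d=1,\qquad[R,R+\delta]\times[0,1]^{d-2}\times(1+I_j)\quad\text{if }d\ge2.
$$
Its probability is at least $(c\delta J^{-1}e^{-(R+1)^2/(2\sigma^2)})^J$. It remains to show that $\beta_n(T)>1/2$ on this event.

A centred linear combination of the features, with a unit coefficient vector, has the form of $g$ in Lemma 4. The exponents are $2T_j$ for ME and $\pm iT_j$ for SCF, so $\rho=O(R)$. The coefficients satisfy $\max_{j\geq1}|c_j|\ge cM^{-1/2}e^{-CR^2}$. We may take $\Delta=\delta/(2J)$ if $d=1$, and $\Delta=1/(2J)$ otherwise.

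The variance of this combination under $P$ is at least $c_0\|g\|^2_{L^2([-1,1]^d)}$. Hence
$$
-\log\lambda_{\min}(\Sigma)\le CR^2+CM\log(CMR/\Delta)=o(\log n).
$$
When $d=1$, the last step uses $M\log(1/\delta)=O(J\log n/m)$. Thus $nw^\top\Sigma^{-1}w\le n^{-2\eta+o(1)}$, and the second part of Lemma 3 applies. ∎

*Proof of Theorem 1.* Put $c_*=1/(\sigma\sqrt\kappa)$. Since $2\log(1/\epsilon_n)\sim\log n$, inequality (2) follows from (5) and Proposition 1.

The pairs $(p,q)$ of probability densities form a complete metric space under the $L^1$ distance. For each $n$, the conditional error is Lipschitz in $(p,q)$, uniformly in $T$. By Fatou's lemma, $\pi_n$ is lower semicontinuous. So the sets
$$
\mathcal U_l=\Big\{(p,q):\ \pi_n>\exp\big(-(1+1/l)\,c_*J_n\sqrt{\log n}\big)\text{ for some }n\ge l\Big\}
$$
are open. We show that they are dense.

Fix a density $\gamma\in C_c^\infty$ that is positive on $[-1,1]^d$. The pairs of $C_c^\infty$ densities with $p,q\ge\tau\gamma$ for some $\tau>0$ are dense, so it suffices to approximate one such pair. Fix a small $\eta>0$, and for large $n$ set
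$$
R=(\sigma^2\log n/\kappa)^{1/4},\qquad m=\lfloor(1-\eta)\kappa R^2\rfloor.
$$
Apply Proposition 2 to $u=p-q$, and write $v=u_R-u$. Its positive and negative parts have the same mass $b_n$, and $b_n\to0$. For large $n$,
$$
p_n=p+v^+-b_n\gamma,\qquad q_n=q+v^--b_n\gamma
$$
are densities that dominate $\tau\gamma/2$. They converge to $p$ and $q$, and $p_n-q_n=u_R$.

Lemma 5 applies to $(p_n,q_n)$ and gives
$$
-\log\pi_n\le\Big(\frac12+\frac{1+2\eta}{2(1-\eta)}+o(1)\Big)\,c_*J_n\sqrt{\log n}.
$$
If $\eta$ is small enough, then $(p_n,q_n)\in\mathcal U_l$ for all large $n$. This proves density.

The diagonal $p=q$ is closed and nowhere dense. Removing it from $\bigcap_l\mathcal U_l$ leaves a comeagre set, which is dense by Baire's theorem. On this set, (5) gives equality in (2). ∎

### Proof of Proposition 4

The ME witness is nonzero and has Lebesgue integral zero. So $f(a)>0>f(b)$ for some $a,b\in\mathbf R^d$. The same inequalities hold at $a+y$ and $b+y$ for all small $y$ orthogonal to $b-a$.

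Choose $J$ disjoint closed $(d-1)$-dimensional balls of such $y$. The segments $[a+y,b+y]$ sweep out $J$ disjoint compact cylinders. The function $f$ is Lipschitz and has a zero on every segment. By Fubini's theorem, each cylinder contains a set of volume at least $c\epsilon$ on which $|f|\le\epsilon$, for all small $\epsilon$.

For distinct locations, the covariance of the features under $P$ is positive definite. Indeed, a combination that is constant on a set of positive Lebesgue measure is constant everywhere by analyticity. It is then zero by decay at infinity, and so its coefficients vanish. By compactness, $\Sigma\succeq cI$ whenever each $T_j$ lies in the $j$th cylinder.

Take $\epsilon$ to be a small multiple of $n^{-1/2}$. Lemma 3 gives $\pi_n\ge cn^{-J/2}$, and (5) completes the proof. ∎

### Proof of Theorem 2

The upper bound follows from (5) and Proposition 1. For the lower bound we use an infinite product of the kind introduced by Ingham [9]. Let
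$$
\chi(\xi)=(1+\xi^2)\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^2.
$$
This function is even and entire, has exponential type $2\pi$, and vanishes at $\pm1$ and $\pm i$.

On the real line $0\le\chi\le1$. For $|\xi|\le1$ this follows from $0\le\sin(\pi\xi)/(\pi\xi)\le1-\xi^2$, and for $|\xi|\ge1$ we have $\chi\le2/\pi^2$. By the Phragmén–Lindelöf principle, $|\chi(\xi)|\le e^{2\pi|\operatorname{Im}\xi|}$ on $\mathbf C$.

Put $m_l=\lfloor2^l/l^2\rfloor$. Since $\chi(\xi)=1+O(\xi^2)$, the product
$$
\Xi(\xi)=\prod_{l\ge20}\chi(2^{-l}\xi)^{m_l}
$$
converges locally uniformly, and $\Xi(0)=1$. Since $2\pi\sum_{l\ge20}l^{-2}<1/2$, it satisfies $|\Xi(\xi)|\le e^{|\operatorname{Im}\xi|/2}$.

Take a nonzero real $b\in C_c^\infty(-1/2,1/2)$. By the Paley–Wiener theorem, $\hat b\,\Xi$ is the Fourier transform of a nonzero real $u_0\in C_c^\infty(-1,1)$. The functions $u_0$ and $u_0'$ are linearly independent. Choose a nonzero real combination $u$ of them with $\int e^{x^2}u(x)\,dx=0$. Then $\hat u$ has zeros of order at least $m_l$ at $\pm2^l$ and at $\pm2^li$.

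Define $P$ by adding to the density of $Q$ a sufficiently small nonzero multiple of
$$
e^{x_1^2}u(x_1)\,b(x_2)\cdots b(x_d).
$$
With the convention $\hat u(\xi)=\int e^{-i\xi x}u(x)\,dx$, the ME witness contains the factor $\hat u(2it_1)$, and the SCF witness contains the factor $\hat u(-t_1)$. They vanish to order $m_l$ at $R=2^{l-1}$ and at $R=2^l$, respectively.

Given a large $n$, choose $l$ with $8^l\asymp\log n\,(\log\log n)^2$. Then $R^2$ and $(\log n)/m_l$ are both of order $(\log n)^{2/3}(\log\log n)^{4/3}$. Lemma 5 and (5) give the lower bound. ∎

### Proof of Theorem 3

Part 2 follows from (5) and Proposition 3. We prove part 1.

Let $\Gamma=N(0,I_d)$. To a nonzero signed measure $\nu$ of total mass zero and total variation norm at most one, associate
$$
P=\nu^++(1-\nu^+(\mathbf R^d))\Gamma,\qquad Q=\nu^-+(1-\nu^-(\mathbf R^d))\Gamma.
$$
Then $P-Q=\nu$ and $P\ge\Gamma/2$. Hence $\Sigma\succeq\frac12\Sigma_\Gamma(T)$, where $\Sigma_\Gamma(T)$ is the covariance of the features under $\Gamma$.

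This matrix is continuous in $T$. It is positive definite for distinct locations: a constant combination of the $k(\cdot,T_j)$ is zero by decay at infinity, and its coefficients then vanish by strict positive definiteness. By Lemma 3, on any compact set of tuples of distinct locations there is $c_1>0$ such that, for large $n$,
$$
\|w\|\le c_1n^{-1/2}\quad\Longrightarrow\quad\beta_n(T)>1/2. \tag{6}
$$

*The exponent $Jd/(2s)$.* Choose distinct Lebesgue points $t^1,\dots,t^J$ of the location density, at which the density is positive. Require that $\nu$ have mass zero, and that all derivatives of its witness of order at most $\lceil s\rceil-1$ vanish at these points. These are finitely many homogeneous linear conditions, so they have a nonzero finitely supported solution, which we normalize.

Then $|f(t)|\le C\|t-t^j\|^s$ near $t^j$. With probability at least $cn^{-Jd/(2s)}$, every $T_j$ lies within a small multiple of $n^{-1/(2s)}$ of $t^j$. By (6), $\pi_n\ge cn^{-Jd/(2s)}$.

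If $k$ is translation invariant, we look for $\nu$ among measures with a $C_c^\infty$ density. Their witnesses are $C^\infty$, so the same argument works with $s$ arbitrarily large.

*The exponent $J/2$.* Fix a $(J+1)$-dimensional space of signed measures of mass zero. Identify it with $\mathbf R^{J+1}$ so that unit vectors have total variation norm at most one. Then $w=A(T)\nu$, where $A(T)$ is a uniformly bounded $J\times(J+1)$ matrix.

Choose measurably a unit vector $\vartheta(T)$ in the kernel of $A(T)$. Fix a compact set $\mathcal K$ of tuples of distinct locations with $\mathbb P(T\in\mathcal K)>0$, and define a nonzero measure on the unit sphere by
$$
\varrho(B)=\mathbb P\big(T\in\mathcal K,\ \vartheta(T)\in B\big).
$$
For Radon measures $\mu$ and $\varrho$ on Euclidean space, the ratio $\mu(B(x,r))/\varrho(B(x,r))$ has a finite limit as $r\to0$ for $\varrho$-almost every $x$ [14, Theorem 2.12]. Taking $\mu$ to be surface measure on the sphere, we find a unit vector $\nu$ with $\varrho(B(\nu,r))\ge cr^J$ for all small $r$.

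If $\|\vartheta(T)-\nu\|\le r$, then $\|w\|=\|A(T)(\nu-\vartheta(T))\|\le Cr$. Take $r$ to be a small multiple of $n^{-1/2}$. By (6), $\pi_n\ge cn^{-J/2}$.

Using the first construction when $s>d$ and the second when $s\le d$, we obtain part 1 from (5). ∎

### Proof of Corollary 1

By (5), $\mathbb EN^a\ge n^a\pi_n$. For the pair in Theorem 2 we showed that $\pi_n\ge n^{-o(1)}$, so $\mathbb EN^a=\infty$ for every $a>0$.

Next, $\mathbb EN=\sum_{n\ge0}\mathbb P(N>n)$. If $J\lambda>2$, this series converges for the kernel of Proposition 3 and every $P\ne Q$, by (5). If $J\lambda\le2$, the proof of Theorem 3 gives, for each admissible $C^s$ kernel, a pair with $\mathbb P(N>n)\ge\pi_n\ge c/n$ for large $n$. The series then diverges. Finally, $J\lambda>2$ is equivalent to $J>2\max(1,s/d)$. ∎
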